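# The Cost of Polynomial Time in Simultaneous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a fixed number $k$ of nonnegative submodular functions by value oracles, we seek a random set that approximates, in expectation, the maximum of every one of them. Du, Li, Xiu and Xu proved that a ratio above $\frac14+2^{-k-2}$ always exists, but their polynomial-time guarantee was the ratio $\frac14$ of a uniformly random set. We prove that the optimal polynomial-time ratio is $\frac14+c_k2^{-k-2}$, where $\frac12<c_k\le\frac{\sqrt3}{2}+o(1)$ as $k\to\infty$, and that every larger ratio requires exponentially many queries. Thus efficient algorithms always beat the random set, but for large $k$ they cannot reach the existence bound. For two and three criteria the optimal ratio lies in $[\frac13,\frac25]$ and $[\frac27,\frac3{10}]$, respectively. For two symmetric functions, a randomized polynomial-time algorithm finds a single set with ratio $\frac12-\varepsilon$, and $\frac12$ is best possible.

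**Keywords** Multi-criteria · Submodular function maximization · Value oracle · Approximation threshold

## 1 Introduction

Let $X$ be a ground set of $n$ elements, and write $\bar A=X\setminus A$. A function $f:2^X\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *symmetric* if $f(A)=f(\bar A)$ for all $A$. For nonnegative submodular functions $f_1,\dots,f_k$, we study

$$(P):\quad \max_{S\subseteq X}\{f_1(S),\dots,f_k(S)\}.$$

Put $\mathrm{OPT}_j=\max_S f_j(S)$. Following Du, Li, Xiu and Xu [7], a set $S$ is an *$\alpha$-deterministic solution* if $f_j(S)\ge\alpha\,\mathrm{OPT}_j$ for all $j$. A random set $S$ is an *$\alpha$-randomized solution* if $\mathbf E f_j(S)\ge\alpha\,\mathrm{OPT}_j$ for all $j$.

Two questions are raised in [7]: for which $\alpha$ do such solutions exist, and which of them can be found in polynomial time? This paper addresses the second.

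### 1.1 The $k$-criteria Problem in the Oracle Model

The number $k$ is fixed, and the functions are given by value oracles. Algorithms may draw uniform random numbers and do arithmetic on them and on oracle answers. An algorithm has *ratio* $\beta$ if its output is a $\beta$-randomized solution on every instance. We compare two quantities:

- $\alpha_k$ is the supremum of those $\alpha$ for which every instance has an $\alpha$-randomized solution.
- $\beta_k$ is the supremum of the ratios of polynomial-time algorithms.

It is shown in [7] that $\alpha_2=\frac12$, $\alpha_3=\frac13$ and

$$\alpha_k\ge\frac{2^{k-2}}{2^k-1}>\frac14+2^{-k-2}. \tag{1.1}$$

These solutions are built from exact maximizers of the $f_j$. A single function can be approximated only within $\frac12$ [5, 9], and substituting such approximations gives at most $\frac14$ when $k\ge2$. A uniformly random set achieves $\frac14$ without any queries. Accordingly, [7] obtains no improvement on the random set in the oracle model.

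### 1.2 Our Contributions

Our main result determines $\beta_k-\frac14$ up to a constant factor.

**Theorem 1.1**

(i) *For every $k\ge1$,*
$$\beta_k\ \ge\ \frac{2\alpha_k}{1+4\alpha_k}\ \ge\ \max\Big\{\frac2{k+4},\ \frac{2^{k-1}}{2^{k+1}-1}\Big\}.$$

(ii) *We have $\beta_2\le\frac25$ and $\beta_3\le\frac3{10}$. As $k\to\infty$,*
$$\beta_k\le\frac14+\Big(\frac{\sqrt3}2+o(1)\Big)2^{-k-2}.$$
*In particular, $\beta_k<\alpha_k$ for $k=2,3$ and for all sufficiently large $k$.*

(iii) *For every fixed $k$ and $\varepsilon>0$, ratio $\beta_k-\varepsilon$ is achievable in polynomial time with $O(n^3)$ queries, whereas ratio $\beta_k+\varepsilon$ requires exponentially many queries.*

The last fraction in (i) is the existence bound (1.1) for $k+1$ functions. Measured against that bound, polynomial time costs at most one additional criterion. By (ii), for large $k$ it costs at least a constant fraction of one.

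**Table 1** Randomized solutions for general nonnegative submodular functions

| $k$ | Existence, $\alpha_k$ [7] | Oracle algorithm in [7] | $\beta_k$ (this paper) |
|---|---|---|---|
| 2 | $1/2$ | $1/4$ | in $[1/3,\ 2/5]$ |
| 3 | $1/3$ | $1/4$ | in $[2/7,\ 3/10]$ |
| large | $>\frac14+2^{-k-2}$ | $1/4$ | $\frac14+c_k2^{-k-2}$, $\ 0.5<c_k<0.867$ |

We also obtain two results for symmetric functions.

1. For two symmetric functions, a $(\frac12-\varepsilon)$-deterministic solution can be found in randomized polynomial time (Theorem 3.1). This matches the existence bound. The earlier ratios were $\frac14$ in general [7] and $0.439$ for MAX-CUT [2].
2. For explicitly given $k$-criteria MAX-CUT, a ratio strictly above $\frac12$ is achievable in polynomial time for every $k$ (Theorem 5.1). Angel, Bampis and Gourvès [2] asked for this when $k\ge3$, and [7] settled $k=3$.

### 1.3 Background

The ratio measures how well one public lottery can serve $k$ parties, each of whom compares it with his or her own best outcome. Since $\frac14$ is available without consulting anyone, the excess over $\frac14$ measures what can be gained from their preferences. Theorem 1.1 says that an efficient procedure secures at least a $1/(1+4\alpha_k)$ share of this gain, and that for large $k$ a constant share is out of reach.

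### 1.4 Prior and Related Results

The closest work is [7], which extends the MAX-CUT results of [2]. We use its symmetric difference construction.

Lemma 2.3 refines the analysis of the nonadaptive algorithm of Feige, Mirrokni and Vondrák [9]. That algorithm finds a set $A$ with $f(A)+8\,\mathbf Ef(R)\ge(3-o(1))\mathrm{OPT}$, where $R$ is uniformly random. Inserted into our mixing argument, this already gives a weaker form of Theorem 1.1(i). Li, Liu and Vondrák [12] give another trade-off between $\mathbf Ef(R)$ and the achievable ratio, aimed at values of $\mathbf Ef(R)$ near $\mathrm{OPT}/2$.

Lemma 2.4 is a version of Vondrák's symmetry gap method [13]. The preprint [15] replaces symmetry by first-order balance and uses duality to characterize the optimal ratio for one function under down-closed constraints. Our balance condition is the same, and Theorem 1.1(iii) is a multi-criteria counterpart of that result. What it adds is one rounding rule that serves $k$ functions with unknown optima. The passage from a linear comparison inequality to gradient ascent also appears in Aggarwal and Du [1], as does the cubic test function used in Sect. 4.2.

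Pareto approximation, in which the targets are promised to be simultaneously attainable, is a different benchmark. It has been studied for monotone submodular functions [6] and for constraint satisfaction [3, 4]. In Sect. 3 we borrow from these papers the idea of enumerating over a few influential elements.

Section 2 collects the tools. Sections 3 and 4 treat symmetric and asymmetric functions, Sect. 5 treats cut functions, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Facts Useful for the Algorithms

The deterministic double greedy algorithm [5] estimates $\mathrm{OPT}_j$ within a factor of three. In all oracle algorithms we therefore ignore zero functions and rescale so that $\frac13\le\mathrm{OPT}_j\le1$.

Write $\partial_ef(S)=f(S\cup\{e\})-f(S\setminus\{e\})$. The *multilinear extension* $F(x)$ is the expectation of $f$ on a set containing each $e$ independently with probability $x_e$.

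Call a $C^2$ function on a cube $[0,1]^d$ *DR* if it is nonnegative and all its second partial derivatives, including the repeated ones, are nonpositive. The multilinear extension of a nonnegative submodular function is DR. A DR function is concave along every nonnegative direction.

**Fact 2.1** *Let $\Phi$ be DR and $0<\delta\le\frac12$.*

(a) *If $v$ is a vertex of the cube and $\|x-v\|_\infty\le\delta$, then $\Phi(x)\ge(1-2\delta)\Phi(v)$.*

(b) *If $x\in[\delta,1-\delta]^d$, then $\|\nabla\Phi(x)\|_1\le2\Phi(x)/\delta$.*

*Proof* For (a), pass from $v$ to $x$ by first lowering coordinates and then raising coordinates. Each move can be prolonged by the factor $1/\delta$ inside the cube. By concavity and nonnegativity, each retains a $1-\delta$ fraction of the value.

For (b), lower by $\delta$ all coordinates with positive derivative. Concavity and nonnegativity show that these derivatives sum to at most $\Phi(x)/\delta$. The negative derivatives are treated in the same way. □

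**Lemma 2.2** ([7, Lemmas 2.1 and 2.2]) *For nonnegative submodular $f$ and all $A,B\subseteq X$,*
$$f(B)+f(\bar B)+f(A\Delta B)+f(\overline{A\Delta B})\ge f(A)+f(\bar A).$$
*If $f$ is also symmetric, then $f(B)+f(A\Delta B)\ge f(A)$.*

Let $h=(\frac12,\dots,\frac12)$. For a vector $g$, write $g(S)=\sum_{e\in S}g_e$.

**Lemma 2.3** *Let $f$ be nonnegative and submodular, and let $g=\nabla F(h)$. For all $A,O\subseteq X$,*
$$8F(h)+f(A\cap O)+f(A\cup O)+2g(O\setminus A)-2g(A\setminus O)\ \ge\ 4f(O).$$

*Proof* Put $U=O\setminus A$. Concavity along $\mathbf 1_U$, and then along $\mathbf 1_{A\cap O}$ and $\mathbf 1_{\bar O}$, gives
$$4F(h)+2g(U)\ge4F(h+\tfrac12\mathbf 1_U)\ge f(O)+f(U)+f(U\cup\bar O)+f(X).$$
Since $f(U)+f(A\cap O)\ge f(O)$, it follows that
$$4F(h)+2g(O\setminus A)+f(A\cap O)\ge2f(O).$$
Apply this inequality to the function $S\mapsto f(\bar S)$ and the sets $\bar A,\bar O$. We get
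$$4F(h)-2g(A\setminus O)+f(A\cup O)\ge2f(O).$$
Adding the last two inequalities proves the lemma. □

### 2.2 Facts Useful for Hardness Analysis

Let $T$ be a finite set of *types*, and let $p\in(0,1)^T$ be rational. For $x=(x^+,x^-)\in[0,1]^T\times[0,1]^T$, put
$$\bar x_t=p_tx_t^++(1-p_t)x_t^-.$$
For a DR polynomial $\Phi(x^+,x^-)$, define its *diagonal* and its *residuals* by
$$\varphi(y)=\Phi(y,y),\qquad r_t\Phi(y)=(1-p_t)\frac{\partial\Phi}{\partial x_t^+}(y,y)-p_t\frac{\partial\Phi}{\partial x_t^-}(y,y).$$
Call $\Phi$ *$p$-balanced* if all its residuals vanish identically. A function of $\bar x$ alone has zero residuals. We will use
$$Q(x)=1+\sigma(|T|-\sigma),\qquad \sigma=\sum_t\bar x_t .$$
This function is at least $1$, and all its second partial derivatives are negative constants.

A *balanced system* consists of a set $T$ and DR polynomials $\Phi_1,\dots,\Phi_k$, not all zero, where $\Phi_j$ is $p^j$-balanced for some $p^j$. Its *gap* is
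$$\frac{\max_y\sum_j\varphi_j(y)}{\sum_j\max_x\Phi_j(x)}.$$

**Lemma 2.4** *Suppose a balanced system has gap $\gamma$, and let $\varepsilon>0$. There is $c>0$ such that, for infinitely many $n$, every algorithm of ratio $\gamma+\varepsilon$ needs at least $2^{cn}$ queries in the worst case.*

*Proof* We first modify each polynomial, omitting the index $j$. Constants depend only on the system.

Put $d=x^+-x^-$ and $D(x)=\Phi(x)-\varphi(\bar x)$. When $d=0$, we have $D=0$ and $\partial D/\partial x_t^\pm=\pm r_t\Phi=0$. Hence $|D|=O(\|d\|^2)$ and $\|\nabla D\|=O(\|d\|)$.

Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<\eta<1$, let $\chi=\theta(\eta\ln(1/\|d\|))$, with $\chi=1$ at $d=0$. Its first and second derivatives are $O(\eta/\|d\|)$ and $O(\eta/\|d\|^2)$. The function
$$\Phi-\chi D=(1-\chi)\Phi+\chi\,\varphi(\bar x)$$
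is nonnegative. Its Hessian is a convex combination of the Hessians of $\Phi$ and $\varphi(\bar x)$, plus
$$-\nabla\chi\nabla D^{\top}-\nabla D\nabla\chi^{\top}-D\nabla^2\chi=O(\eta).$$
Therefore $\hat\Phi=\Phi-\chi D+C\eta Q$ is DR for a suitable constant $C$. It converges uniformly to $\Phi$ as $\eta\to0$, and it depends only on $\bar x$ when $\|d\|\le e^{-2/\eta}$.

Now let $X$ consist of blocks $X_t$ of size $N$, where all $p_t^jN$ are integers. For each $j$ and $t$, split $X_t$ uniformly at random into parts of sizes $p_t^jN$ and $(1-p_t^j)N$. Let $x^j(S)$ list the fractions of these parts that belong to $S$, and put $f_j(S)=\hat\Phi_j(x^j(S))$. These functions are nonnegative and submodular, and $\mathrm{OPT}_j\to\max\hat\Phi_j$ as $N\to\infty$.

Let $y_t(S)=|S\cap X_t|/N$. The functions $f_j^0(S)=\hat\Phi_j(y(S),y(S))$ form an instance that does not depend on the splits. For any fixed $S$, Hoeffding's inequality for sampling without replacement shows that $f_j(S)=f_j^0(S)$ for all $j$, except with probability $e^{-\Omega_\eta(N)}$.

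Fix the random choices of an algorithm making at most $2^{cn}$ queries, and run it on $(f_j^0)$. If $c=c(\eta)$ is small, a union bound shows that with probability $1-o(1)$ its queries, its output and their values are the same on $(f_j)$. Consequently
$$\mathbf E\sum_jf_j(S)\le\max_y\sum_j\varphi_j(y)+O(\eta)+o(1).$$
For small $\eta$ and large $N$, this is less than $(\gamma+\varepsilon)\sum_j\mathrm{OPT}_j$. □

## 3 Symmetric Submodular Functions

For symmetric functions, the uniformly random set has ratio $\frac12$, which is optimal in the oracle model [9]. Deterministic solutions with a positive ratio need not exist when $k\ge3$. When $k=2$, a $\frac12$-deterministic solution always exists, and $\frac12$ cannot be improved [7, Theorem 3.1]. We show that this remaining existence bound can be approached efficiently.

**Theorem 3.1** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that, given two nonnegative symmetric submodular functions, returns a $(\frac12-\varepsilon)$-deterministic solution with probability at least $1-\varepsilon$.*

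*Proof* We use the junta theorem of Feldman and Vondrák [10]. For every $\delta>0$ there is $J=J(\delta)$ such that each submodular function with values in $[0,1]$ is within $L^2$ distance $\delta$, under the uniform distribution, of a function of at most $J$ elements.

Fix a small $\delta$ and put $\tau=\delta^2/(2J)$. All expectations needed below are estimated by sampling, with total failure probability at most $\delta$.

*Step 1: influential elements.* For $H\subseteq X$, let $R_H$ be a uniform subset of $\bar H$. For $e\notin H$, put
$$b_j(e,H)=\mathbf E\max\{\partial_ef_j(R_H),0\}.$$
Start with $H=\emptyset$ and estimate these numbers within $\tau$. While some estimate is at least $2\tau$, add the corresponding element to $H$ and estimate again.

We claim that at most $4/\tau$ elements are added. Let them be $e_1,\dots,e_r$, and put $H_i=\{e_1,\dots,e_i\}$. Fix $j$, take a uniform $R\subseteq X$, and put $m_i=\partial_{e_i}f_j(R\setminus H_i)$. Starting from $R\setminus H_r$, go through $i=r,\dots,1$ and insert $e_i$ whenever $e_i\in R$ and $m_i>0$.

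Each insertion is into a subset of $R\setminus H_i$, so it gains at least $m_i$. The total gain is at most $1$. Since $m_i$ is independent of the event $e_i\in R$, we obtain $\sum_ib_j(e_i,H_{i-1})\le2$. Every added element contributes at least $\tau$ to one of these two sums, which proves the claim.

*Step 2: concentration.* At termination, all $b_j(e,H)$ are at most $3\tau$. For any $B\subseteq H$, submodularity and symmetry give
$$\partial_ef_j(R_H)\ge\partial_ef_j(B\cup R_H)\ge\partial_ef_j(H\cup R_H)=-\partial_ef_j(\bar H\setminus R_H).$$
So the function $u(R_H)=f_j(B\cup R_H)$ satisfies $\mathbf E(\partial_eu)^2\le\mathbf E|\partial_eu|\le6\tau$.

Its conditional expectation on some $J$ or fewer elements is within $L^2$ distance $\delta$ of $u$. The Poincaré inequality on the cube, applied to this conditional expectation, yields
$$\operatorname{Var}u\le\delta^2+\tfrac14J\cdot6\tau\le2\delta^2. \tag{3.1}$$

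*Step 3: enumeration.* The function $g_j(B)=\mathbf Ef_j(B\cup R_H)$ is symmetric and submodular on $H$, so it is minimized at $\emptyset$. Apply [7, Theorem 3.1] to the two functions $g_j-g_j(\emptyset)$. It gives a set $B\subseteq H$ with
$$g_j(B)\ge\tfrac12\big(g_j(\emptyset)+\max g_j\big),\qquad j=1,2. \tag{3.2}$$
If $O_j$ maximizes $f_j$, Lemma 2.2 gives
$$g_j(\emptyset)+g_j(O_j\cap H)=\mathbf E\big[f_j(R_H)+f_j(O_j\Delta R_H)\big]\ge\mathrm{OPT}_j.$$
Hence the right side of (3.2) is at least $\mathrm{OPT}_j/2$.

Estimate all $g_j(B)$ within $\delta$, and choose $B$ whose estimates satisfy (3.2) up to $2\delta$. Then $g_j(B)\ge\mathrm{OPT}_j/2-4\delta$. Return $B\cup R_H$. By (3.1) and Chebyshev's inequality, both values are at least $\mathrm{OPT}_j/2-4\delta-\sqrt\delta$ with overall probability at least $1-5\delta$. □

## 4 Asymmetric Submodular Functions

The three subsections prove the three parts of Theorem 1.1.

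### 4.1 An Explicit Algorithm for Randomized Solutions

The random set is poor for $f$ only when $F(h)$ is close to $\mathrm{OPT}/4$. The next lemma shows that, in this case, $f$ can be maximized almost exactly.

**Lemma 4.1** *Let $f$ be nonnegative and submodular with maximum $\mathrm{OPT}\le1$. In time polynomial in $n$ and $1/\delta$, one can find a random set $A$ with*
$$\mathbf Ef(A)+4F(h)\ge2\,\mathrm{OPT}-4\delta .$$

*Proof* By sampling, find $\hat g\in[-1,1]^X$ that is within $\delta/n$ of $g=\nabla F(h)$ in every coordinate, with probability at least $1-\delta$. Run local search on the submodular function
$$\psi(S)=f(S)+2\hat g(S),$$
adding or deleting one element whenever this gains more than $\delta/n$. The search stops at some set $A$ after $O(n^2/\delta)$ moves.

Let $O$ maximize $f$. Submodularity and approximate local optimality give
$$\psi(A\cap O)+\psi(A\cup O)\le2\psi(A)+\delta.$$
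If the estimate $\hat g$ is accurate, this implies
$$f(A\cap O)+f(A\cup O)+2g(O\setminus A)-2g(A\setminus O)\le2f(A)+3\delta.$$
Lemma 2.3 then gives $f(A)+4F(h)\ge2\,\mathrm{OPT}-\frac32\delta$. Failure of the estimate costs at most $2\delta$ in expectation. □

*Proof of Theorem 1.1(i)* Apply Lemma 4.1 to each $f_j$ to obtain $A_j$, and fix a rational $a\in(0,\alpha_k]$.

The Venn diagram of $A_1,\dots,A_k$ has at most $2^k$ cells. Restricted to unions of cells, the $f_j$ form an instance of $(P)$ whose $j$th optimum is at least $f_j(A_j)$. A linear program of constant size therefore finds a random union of cells $B$ such that, given $A_1,\dots,A_k$,
$$\mathbf Ef_j(B)\ge a f_j(A_j)\quad\text{for all }j. \tag{4.1}$$
Return $B$ with probability $1/(1+4a)$, and a uniformly random set otherwise. The expected value of $f_j$ is at least
$$\frac{a}{1+4a}\big(\mathbf Ef_j(A_j)+4F_j(h)\big)\ge\frac{2a}{1+4a}\mathrm{OPT}_j-\delta.$$
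Letting $\delta\to0$ and $a\to\alpha_k$ proves the first inequality.

The second follows from $\alpha_k\ge\max\{1/k,\,2^{k-2}/(2^k-1)\}$. For these two values, the constructions of [7] give (4.1) without a linear program. A uniformly chosen $A_i$ gives $a=1/k$.

For the other value, choose a nonempty $I\subseteq\{1,\dots,k\}$ uniformly, form the symmetric difference of the sets $A_i$ with $i\in I$, and complement it with probability $\frac12$. Pair $I$ with $I\Delta\{j\}$. By Lemma 2.2, each of the $2^{k-1}-1$ pairs contributes at least $f_j(A_j)$ to the sum of $f_j$ over the $2(2^k-1)$ outcomes. So does the unpaired set $I=\{j\}$. □

### 4.2 Hardness of Randomized Solutions

By Lemma 2.4, it suffices to construct balanced systems with small gaps. We take every $p_t^j=\frac12$. A polynomial that is invariant under exchanging $x^+$ and $x^-$ is then balanced. We use three such DR polynomials:

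$$
\begin{aligned}
A(u,v)&=\bar x_u(1-\bar x_v),\\
H(u,v)&=\tfrac12\big[x_u^+(1-x_v^-)+x_u^-(1-x_v^+)\big],\\
K(u,t,v)&=\bar x_u(1-x_t^+x_t^-)+(1-\bar x_v)\big(1-(1-x_t^+)(1-x_t^-)\big).
\end{aligned}
$$

The types are distinct, except that $u=v$ is allowed in $H$. Both $A(u,v)$ and $H(u,v)$ have diagonal $y_u(1-y_v)$.

Call a type $t$ *full*, *empty* or *split* when $(x_t^+,x_t^-)$ equals $(1,1)$, $(0,0)$ or $(1,0)$, respectively. Then:

- $A(u,v)=1$ if $u$ is full and $v$ is empty.
- $H(u,v)=\frac12$ if $u$ and $v$ are split.
- $K(u,t,v)=2$ if $u$ is full, $t$ is split and $v$ is empty.

**Example 4.2** (Two criteria) Take
$$\Phi_1=A(u,v),\qquad\Phi_2=H(u,u)+H(v,v)+H(v,u).$$
Their maxima sum to at least $\frac52$. With $s=y_u+y_v$, we have $\varphi_1+\varphi_2=s(2-s)\le1$. Thus $\beta_2\le\frac25$.

**Example 4.3** (Three criteria) With types and indices in $\mathbb Z_3$, take
$$\Phi_j=A(j,j+1)+\tfrac12H(j+2,j+2).$$
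Each maximum is at least $\frac54$. With $s=\sum_jy_j$, we have $\sum_j\varphi_j=\frac12s(3-s)\le\frac98$. Thus $\beta_3\le\frac3{10}$.

The next theorem completes the proof of Theorem 1.1(ii).

**Theorem 4.4** *There are balanced systems of $k$ polynomials with gap at most $\frac14+(\frac{\sqrt3}2+o(1))2^{-k-2}$ as $k\to\infty$.*

*Proof* Let $W$ be the family of sets $w\subseteq\{1,\dots,k-1\}$ with $\frac{k-1}3\le|w|\le\frac{2(k-1)}3$. Then $N=|W|=(1-o(1))2^{k-1}$. Each member is comparable under inclusion with at most
$$\Lambda=2^{2(k-1)/3+1}=o(N)$$
members, counting itself.

For each $w\in W$, introduce three types $w1$, $w0$ and $w*$. We call $w$ their *class*. Put
$$z_w=\tfrac14y_{w1}+\tfrac14y_{w0}+\tfrac12y_{w*},\qquad a=\frac{\sqrt3}6-\frac18,\qquad b=\frac{\sqrt3}{12},\qquad\kappa=\frac{2a+3b}4.$$
Note that $a,b,\kappa\in(0,1)$.

**Claim 4.5** *For large $k$, there are weights $c_{uv}\ge0$ on ordered pairs of types, with total $N(N-1)$, such that $c_{uv}=0$ whenever the class of $u$ is a subset of the class of $v$, and*
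$$\sum_{u,v}c_{uv}y_u(1-y_v)=\sum_{w\ne w'}z_w(1-z_{w'})-\kappa\sum_w(y_{w1}-y_{w0}). \tag{4.2}$$

To prove the claim, start with the weights obtained by expanding $\sum_{w\ne w'}z_w(1-z_{w'})$. Their total is $N(N-1)$, and every pair of types from different classes has weight at least $\frac1{16}$.

Transferring weight $\theta$ from $(v,u)$ to $(u,v)$ preserves the total and adds $\theta(y_u-y_v)$ to the polynomial. Hence, if $P$ and $P'$ are convex combinations of the variables of two different classes, we can add $\theta(P-P')$ while changing each weight between those classes by at most $\theta$.

For every $w'\subsetneq w$, transfer all weight directed from class $w'$ to class $w$ to the reverse pairs. This adds $z_w-z_{w'}$, and it makes all forbidden weights zero. It remains to add the following *demands*: $z_{w'}-z_w$ for each such pair, and $\kappa(y_{w0}-y_{w1})$ for each $w$.

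Each demand has the form $\theta(P-P')$ with $\theta\le1$. Write it as
$$\theta(P-z_q)+\theta(z_q-P'),$$
and average over the classes $q$ that are incomparable with the classes of both $P$ and $P'$. There are at least $N-2\Lambda$ such classes. A class occurs as an end of a demand at most $\Lambda+1$ times. These transfers involve only incomparable classes, and they change each weight by at most $2(\Lambda+1)/(N-2\Lambda)=o(1)$. All weights remain nonnegative, which proves the claim.

*The first $k-1$ criteria.* Assign each pair with $c_{uv}>0$ to an index $j$ that belongs to the class of $u$ but not to the class of $v$. Let $\Phi_j$ be the sum of the terms $c_{uv}A(u,v)$ assigned to $j$. Making the types of class $w$ full when $j\in w$, and empty otherwise, collects all this weight. Thus
$$\sum_{j<k}\max\Phi_j\ge N(N-1).$$

*The last criterion.* Define
$$\Phi_k=\sum_{w\in W}\Big[a\,A(w1,w0)+\tfrac14H(w*,w*)+b\,K(w1,w*,w0)\Big].$$
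Make each $w1$ full, each $w0$ empty and each $w*$ split. This shows that the sum of all $k$ maxima is at least
$$V=N(N-1)+N(a+\tfrac18+2b).$$

*The diagonal.* Within one class, use coordinates
$$2y_{w1}-1=m+d,\qquad2y_{w0}-1=m-d,\qquad2y_{w*}-1=s.$$
Then $y_{w1}-y_{w0}=d$ and $M_w:=2z_w-1=(m+s)/2$. Four times the diagonals of $A$, $H$ and $K$ in $\Phi_k$ are, respectively,
$$1+2d+d^2-m^2,\qquad1-s^2,\qquad(3-s^2)(1+d)-2ms.$$
Moreover,
$$4\sum_{w\ne w'}z_w(1-z_{w'})=N(N-1)-\Big(\sum_wM_w\Big)^2+\sum_wM_w^2.$$
By (4.2) and the choice of $\kappa$, the terms $(2a+3b)d$ cancel. We obtain
$$4\sum_j\varphi_j=V-\Big(\sum_wM_w\Big)^2+\sum_wL_w,$$
where, in the coordinates of class $w$,
$$L_w=\frac18+\frac{m^2}4+\frac{ms}2+a(d^2-m^2)+b\big(1-(1+d)s^2-2ms\big).$$

Since $d^2-m^2=-(2y_{w1}-1)(2y_{w0}-1)$, the function $L_w$ is convex in each of $y_{w1}$ and $y_{w0}$ separately. Its maximum is therefore attained with both in $\{0,1\}$, which leaves two cases.

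If $m=0$ and $d=\pm1$, then
$$L_w\le\frac18+a+b=\frac{\sqrt3}4.$$
If $m=\pm1$ and $d=0$, then
$$L_w=\frac38-a+b+\Big(\frac12-2b\Big)ms-bs^2\le\frac38-a+b+\frac{(1-4b)^2}{16b}=\frac{\sqrt3}4.$$

The gap is consequently at most
$$\frac{V+N\sqrt3/4}{4V}\le\frac14+\frac{\sqrt3}{16(N-1)}=\frac14+\Big(\frac{\sqrt3}2+o(1)\Big)2^{-k-2}.\qquad\square$$

### 4.3 Sharpness of the Threshold

Let $\gamma_k$ be the infimum of the gaps of balanced systems of $k$ polynomials. Clearly $\gamma_k\le1$. Together with Lemma 2.4, the next theorem shows that $\beta_k=\gamma_k$ and proves Theorem 1.1(iii). See [15] for the corresponding duality with one constrained objective.

**Theorem 4.6** *For every fixed $k$ and $\varepsilon>0$, there is a polynomial-time algorithm of ratio $\gamma_k-\varepsilon$ that makes $O(n^3)$ queries.*

*Proof* Fix a small $\delta$ with $1/\delta$ an integer, and put
$$T=\{\delta,2\delta,\dots,1-\delta\}^k,\qquad p_t^j=t_j,\qquad Z=[\delta,1-\delta]^T.$$
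Let $r_t^j$ be the residual with respect to $p^j$, and put $\|r^j\Phi\|=\sum_t\int_Z|r_t^j\Phi(z)|\,dz$. Constants below depend only on $k$ and $\delta$.

*Step 1: restoring balance.* Fix $j$ and omit it. Let $\rho$ be a smooth probability density on $\mathbb R^T$ supported in $[\delta,2\delta]^T$, and put $c=1-3\delta$. For any DR polynomial $\Phi$, define the DR polynomial
$$\Psi(x)=\int\Phi(cx^++u,\,cx^-+u)\,\rho(u)\,du.$$
Fact 2.1(a) gives $\Psi(\mathbf 1,\mathbf 0)\ge(1-4\delta)\Phi(\mathbf 1,\mathbf 0)$. Also,
$$r_t\Psi(y)=c\int_Zr_t\Phi(z)\,\rho(z-cy)\,dz.$$
So $r_t\Psi$ and its first two derivatives are $O(\|r\Phi\|)$ on the cube, whatever the degree of $\Phi$. The same is then true of
$$E(x)=\sum_t(x_t^+-x_t^-)\,r_t\Psi(\bar x).$$
Direct differentiation gives $r_tE=r_t\Psi$. For a large enough constant $C$, the polynomial $\Psi-E+C\|r\Phi\|Q$ is therefore DR and balanced. It differs from $\Psi$ by $O(\|r\Phi\|)$.

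Apply this to arbitrary DR polynomials $\Phi_1,\dots,\Phi_k$, and use the definition of $\gamma_k$. The diagonal of $\sum_j\Psi_j$ is an average of values of $\sum_j\varphi_j$ on $Z$. Hence, for some constant $M\ge1$,
$$\max_{z\in Z}\sum_j\varphi_j(z)+M\sum_j\|r^j\Phi_j\|\ge(1-4\delta)\gamma_k\sum_j\Phi_j(\mathbf 1,\mathbf 0). \tag{4.3}$$

*Step 2: a common rounding rule.* Consider pairs $(\nu,\lambda)$, where $\nu$ is a probability measure on $Z$ and $\lambda=(\lambda_t^j)$ is a family of elements of $L^\infty(Z)$ bounded by $M$. These pairs form a convex, weak-* compact set. The payoff
$$\sum_j\Big[\int\varphi_j\,d\nu+\sum_t\int_Z\lambda_t^j\,r_t^j\Phi_j\,dz-(1-4\delta)\gamma_k\Phi_j(\mathbf 1,\mathbf 0)\Big]$$
is continuous and affine in $(\nu,\lambda)$, and linear in $(\Phi_1,\dots,\Phi_k)$. By (4.3), its maximum over $(\nu,\lambda)$ is nonnegative for every tuple of DR polynomials.

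Fan's minimax theorem [8] gives a single pair $(\nu,\lambda)$ for which the payoff is nonnegative on all tuples. Setting all but one polynomial to zero shows that each bracket is nonnegative separately.

Now take any map $t:X\to T$ and any $o\in[0,1]^X$. Apply the $j$th inequality to the DR polynomial
$$\Phi_j(x)=F_j\Big(\big(o_ex^+_{t(e)}+(1-o_e)x^-_{t(e)}\big)_{e\in X}\Big).$$
Writing $z\circ t=(z_{t(e)})_{e\in X}$, we obtain
$$(1-4\delta)\gamma_kF_j(o)\le\int F_j(z\circ t)\,d\nu(z)+\sum_eG_e^j\big(o_e-t(e)_j\big), \tag{4.4}$$
where
$$G_e^j=\int_Z\lambda^j_{t(e)}(z)\,\partial_eF_j(z\circ t)\,dz.$$

By Fact 2.1(b), $\|\nabla F_j(z\circ t)\|_1\le2/\delta$ on $Z$. We may thus approximate $\nu$ by a finitely supported rational measure, and each $\lambda_t^j$ in $L^1$ by a rational step function bounded by $M$. This can be done at an additive cost of $\delta$ in (4.4), uniformly over all instances. The resulting finite table depends only on $k$ and $\delta$, and is built into the algorithm.

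*Step 3: gradient ascent.* Maintain a vector $q^j\in[\delta,1-\delta]^X$ for each $j$, for $L=\lceil(nM/\delta)^2\rceil$ rounds. In each round, let $t(e)$ be a nearest point of $T$ to $(q_e^1,\dots,q_e^k)$.

Draw $z$ uniformly from $Z$, draw $R$ with independent marginals $z\circ t$, and put
$$\hat G_e^j=\operatorname{vol}(Z)\,\lambda_{t(e)}^j(z)\,\partial_ef_j(R).$$
This takes $O(kn)$ queries. Given the past, $\hat G^j$ has mean $G^j$, and its coordinates are bounded by $M$. Replace $q^j$ by the projection of $q^j+\hat G^j/(M\sqrt L)$ onto $[\delta,1-\delta]^X$.

At the end, choose a round uniformly and draw $z$ from $\nu$. Return a set $S$ with independent marginals $z\circ t$, using that round's map $t$.

For the analysis, let $O_j$ maximize $f_j$, and put $o^j=\delta\mathbf 1+(1-2\delta)\mathbf 1_{O_j}$. In each round, apply (4.4) with
$$o_e=o_e^j+t(e)_j-q_e^j.$$
This point lies in the cube and is within $2\delta$ of $\mathbf 1_{O_j}$ in every coordinate. By Fact 2.1(a),
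$$(1-4\delta)^2\gamma_k\mathrm{OPT}_j\le\int F_j(z\circ t)\,d\nu+\langle G^j,o^j-q^j\rangle+\delta.$$
The regret bound for projected gradient ascent [14], with squared diameter at most $n$ and $\|\hat G^j\|_2^2\le nM^2$, gives
$$\sum_{\text{rounds}}\langle\hat G^j,o^j-q^j\rangle\le nM\sqrt L\le\delta L.$$
Averaging over rounds and taking expectations yields
$$\mathbf Ef_j(S)\ge\gamma_k\mathrm{OPT}_j-10\delta\ge(\gamma_k-30\delta)\mathrm{OPT}_j$$
for every $j$. □

## 5 An Algorithm for Cut Functions

When the $f_j$ are cut functions of explicitly given undirected graphs, the symmetric difference construction can be applied to semidefinite solutions before rounding.

**Theorem 5.1** *For every fixed $k\ge2$ and $\varepsilon>0$, the $k$-criteria MAX-CUT problem with nonnegative edge weights has a randomized polynomial-time algorithm of ratio*
$$\frac12+\frac1\pi\arcsin\frac1{2^k-1}-\varepsilon .$$

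*Proof* Solve the relaxation of [11] for each weight function $w^j$. This gives positive semidefinite matrices $Y^j$ with unit diagonal and
$$\sum_{uv}w^j_{uv}\,x_{uv}^j\ge(1-\varepsilon)\mathrm{OPT}_j,\qquad x^j_{uv}=\frac{1-Y^j_{uv}}2.$$
Define
$$Y_{uv}=\frac{\prod_j(1+Y_{uv}^j)-1}{2^k-1}.$$
This matrix is an average of entrywise products of the $Y^j$, so it is positive semidefinite with unit diagonal. Every factor $1+Y^i_{uv}$ lies in $[0,2]$. Hence, for every $j$,
$$\frac{1-Y_{uv}}2\ge a\,x_{uv}^j,\qquad a=\frac{2^{k-1}}{2^k-1}\le\frac23.$$

Random hyperplane rounding of $Y$ cuts $uv$ with probability $\omega((1-Y_{uv})/2)$, where $\omega(y)=\frac2\pi\arcsin\sqrt y$ [11]. The quotient $\omega(y)/y$ decreases on $(0,\frac34]$: substitute $y=\sin^2s$ and use $\tan s<2s$ on $(0,\frac\pi3]$.

Thus $uv$ is cut with probability at least $\omega(ax_{uv}^j)\ge\omega(a)x_{uv}^j$. Summing over edges proves the theorem, since $\omega(a)=\frac12+\frac1\pi\arcsin\frac1{2^k-1}$. □

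For $k=2$ and $k=3$ this gives $0.608$ and $0.545$, compared with $0.586$ and $0.502$ in [7].

## 6 Concluding Remarks

We have determined the order of $\beta_k-\frac14$, but not the exact value of $\beta_k$ for any $k\ge2$. The algorithm of Theorem 4.6 is optimal up to $\varepsilon$, but its table comes from a minimax argument and is not exhibited.

Three questions remain:

1. Does $2^{k+2}(\beta_k-\frac14)$ converge, and if so, to which point of $[\frac12,\frac{\sqrt3}2]$?
2. Is $\beta_3=\frac3{10}$?
3. Does $\beta_k<\alpha_k$ also hold for the finitely many $k\ge4$ not covered by Theorem 4.4?
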